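# A short proof of tracking for linear stochastic approximation with slowly varying Markov noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

Konda and Tsitsiklis showed that a linear stochastic approximation algorithm tracks its moving equilibrium, with probability one, when the law of its Markov noise changes slowly relative to the step-size. We give a short, self-contained proof, based on a one-step inequality for the logarithm of one plus the squared error. Boundedness of the iterates needs no separate argument, and only second moments of the noise are used. We also correct a time index in the original statement.

*Keywords:* Stochastic approximation; Markov noise; Tracking; Lyapunov functions

## 0. Introduction

When the law of the noise in a stochastic approximation algorithm depends on a changing parameter, the equilibrium of the averaged iteration moves with that parameter. Konda and Tsitsiklis [6, Theorem 7] proved that a linear algorithm with decreasing step-sizes follows this equilibrium, provided that the parameter moves on a slower time scale. The main difficulty is that the noise is unbounded and correlated, and multiplies an iterate that is not known to be bounded.

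The proof in [6] has two stages. The first establishes boundedness by the method of Borkar and Meyn [4]. Time is divided into blocks, and on each block the iterates are rescaled, stopped on leaving a ball, and compared with a noise-free iteration by means of a maximal inequality and Gronwall's inequality. The second stage obtains convergence from another noise estimate and another comparison over blocks. Later results for Markov noise, on one time scale [3,9] or two [11], also proceed by rescaling over blocks.

The shortest related argument that we know is that of Liu, Xie and Zhang [10], who add a Poisson equation correction to a Lyapunov function of quadratic growth and obtain an almost supermartingale. They treat nonlinear iterations and obtain rates. However, they assume a fixed kernel, a fixed equilibrium, power-law step-sizes, and bounds that are uniform in the state of the chain, so their result does not include the theorem of [6].

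In this paper, we prove the full theorem in one stage, using the function $\frac12\log(1+|e|^2)$ of the tracking error $e$. In the increments of this function, the noise is multiplied by weights that are bounded and change slowly, however large the iterates may be. Consequently, the noise contributes a convergent series, and a scalar argument finishes the proof. There are no blocks, stopping times, comparison trajectories, or Gronwall estimates. The only result on stochastic processes that we invoke is the convergence theorem for $L^2$-bounded martingales.

The ingredients are classical. The decomposition of Markov noise through the Poisson equation is due to Métivier and Priouret [12]. It is combined with Lyapunov functions in [2], using stopping times, and in [1], using projections. Studying a random linear system through the logarithm of its norm and its normalized state is a method of Khas'minskii [5], and our normalization can also be viewed as the rescaling of [4] performed at every step. Adding the tail of a noise series to a Lyapunov function is a form of the perturbed Lyapunov function method [8]. Our contribution is to combine these ideas so that no localization is needed.

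Section 1 describes the origin of the problem and the reason for taking logarithms. Section 2 states the theorem. The proof occupies Sections 3–5.

## 1. Motivation

In an actor-critic algorithm [7], the actor adjusts a policy parameter $\theta_k$, while the critic uses temporal difference learning to fit a vector $r_k$ of value function weights. The critic's update is affine in $r_k$. Its coefficients depend on $\theta_k$ and on a process $Y_k$ of states, actions and eligibility traces, whose transitions also depend on $\theta_k$. The analysis of the actor requires that $r_k$ approach the weights that correspond to the current policy.

The squared error is poorly suited to this problem when the coefficients are unbounded. Borkar et al. [3, Section 3.3] give a scalar linear iteration, driven by a stable queue, that converges with probability one (w.p.1) while its second moment tends to infinity. The difficulty is already visible in the scalar recursion

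$$e_{k+1}=(1-\gamma_kG(Y_{k+1}))e_k .$$

The moments of $e_k$ involve products of the coefficients. In contrast, $\log|e_k|$ is a sum, whose terms are close to $-\gamma_kG(Y_{k+1})$. The function $\frac12\log(1+|e|^2)$ behaves like $\log|e|$ for large errors. Since it is smooth at the origin, it also accommodates additive noise and a moving equilibrium.

## 2. Main result

Let $\{Y_k\}$ be a process in a Polish space $\mathbb Y$, and let $P_\theta$, $\theta\in\mathbb R^n$, be transition kernels on $\mathbb Y$. The iterates $r_k\in\mathbb R^m$ and $\theta_k\in\mathbb R^n$ satisfy

$$
\begin{aligned}
r_{k+1}&=r_k+\gamma_k\big(h_{\theta_k}(Y_{k+1})-G_{\theta_k}(Y_{k+1})r_k\big)+\gamma_k\xi_{k+1}r_k,\\
\theta_{k+1}&=\theta_k+\beta_kH_{k+1},
\end{aligned}\tag{1}
$$

where $h_\theta(y)\in\mathbb R^m$, and $G_\theta(y)$ and $\xi_k$ are $m\times m$ matrices. Functions of $(\theta,y)$ are understood to be jointly measurable. We write $(P_\theta f)(y)=\int f(z)P_\theta(y,\mathrm dz)$ and $\mathscr F_k=\sigma(Y_l,H_l,r_l,\theta_l:\ l\leqslant k)$.

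A prime denotes transposition. For vectors and matrices alike, $\langle A,B\rangle=\operatorname{tr}(A'B)$ and $|A|=\langle A,A\rangle^{1/2}$. For a random $X$, we let $\|X\|=\mathbf E[|X|^2]^{1/2}$. A sequence $\{X_k\}$ has *bounded moments* if $\sup_k\mathbf E[|X_k|^d]<\infty$ for every $d>0$. The assumptions are numbered as in [6].

**Assumption 1.** The step-sizes $\gamma_k$ are deterministic and non-increasing, with $\sum_k\gamma_k=\infty$ and $\sum_k\gamma_k^2<\infty$.

**Assumption 2.** Given $\mathscr F_k$, the law of $Y_{k+1}$ is $P_{\theta_k}(Y_k,\cdot)$.

**Assumption 3** (Poisson equation). For each of $f=h$ and $f=G$, there are functions $\bar f(\theta)$ and $\hat f_\theta(y)$ with the following properties.

1. For all $\theta$ and $y$, we have $f_\theta(y)-\bar f(\theta)=\hat f_\theta(y)-(P_\theta\hat f_\theta)(y)$.
2. The function $\bar f$ is bounded.
3. The sequences $f_{\theta_k}(Y_{k+1})$ and $\hat f_{\theta_k}(Y_{k+1})$ have bounded moments.
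4. The function $\bar f$ is Lipschitz continuous.
5. There is a measurable function $C(\cdot)$ such that $C(Y_k)$ has bounded moments and, for all $\theta,\vartheta,y$,
$$|(P_\theta\hat f_\theta)(y)-(P_\vartheta\hat f_\vartheta)(y)|\leqslant C(y)|\theta-\vartheta|.$$

**Assumption 4** (Slow variation). The sequence $\{H_k\}$ has bounded moments. The $\beta_k$ are deterministic, and $\sum_k|\beta_k/\gamma_k|^d<\infty$ for some $d>0$.

**Assumption 5.** The sequence $\{\xi_k\}$ is adapted to $\{\mathscr F_k\}$, has bounded moments, and satisfies $\mathbf E[\xi_{k+1}\mid\mathscr F_k]=0$.

**Assumption 6** (Positive definiteness). For a constant $a>0$, the inequality $r'\bar G(\theta)r\geqslant a|r|^2$ holds for all $r$ and $\theta$.

**Theorem 7** (Konda and Tsitsiklis [6]). *Under Assumptions 1–6,*

$$\lim_k\,|r_k-\bar G(\theta_k)^{-1}\bar h(\theta_k)|=0,\qquad\text{w.p.1}.$$

Our proof gives somewhat more. The moment bounds in Assumptions 3 and 5 are needed only for $d=2$. Assumption 4 is needed only through the following properties of the relative speed $\delta_k=|\theta_{k+1}-\theta_k|/\gamma_k$:

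$$\sup_k\|\delta_k\|<\infty,\qquad \delta_k\to0\quad\text{w.p.1}.\tag{2}$$

To obtain (2), note that $\delta_k=|\beta_k/\gamma_k|\,|H_{k+1}|$. The first property holds because $\beta_k/\gamma_k$ is bounded. The second holds because $\sum_k\mathbf E[\delta_k^d]<\infty$ for the exponent $d$ of Assumption 4.

**Remark** (The index in Assumption 3(3)). In [6], this assumption is printed with $Y_k$ in place of $Y_{k+1}$. The form stated above is the one used there. Indeed, the proof of [6, Lemma 8] relies on moment bounds for the coefficients in (1) and for the martingale differences formed from $\hat f_{\theta_k}(Y_{k+1})$. Both forms hold when $|f_\theta(y)|$ and $|\hat f_\theta(y)|$ are at most $C(y)$.

If the printed index is taken literally, the theorem fails. Take $m=n=1$, $\mathbb Y=\mathbb R$, $Y_0=0$, $G\equiv1$, $\xi_k=0$ and $\theta_k=\gamma_k=1/(k+1)$, with $H_k=-1$ and $\beta_k=\gamma_k/(k+2)$. Let $P_\theta(y,\cdot)$ be uniform on $\{\theta,-\theta\}$. Let $h_\theta(y)=1/y$ if $|y|=|\theta|\neq0$, and $h_\theta(y)=0$ otherwise. Then $P_\theta h_\theta=0$ and $h_{\theta_k}(Y_k)=0$, so all the printed assumptions hold with $\bar h=0$, $\hat h=h$, $\bar G=1$ and $\hat G=0$. Yet $r_{k+1}=(1-\gamma_k)r_k\pm1$, which cannot tend to zero.

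## 3. Overview of the proof

We first derive a recursion for the error and identify the series that has to be controlled. Throughout, the constants implicit in $\mathrm O(\cdot)$ are deterministic and independent of $k$.

Assumption 6 gives $|\bar G(\theta)r|\geqslant a|r|$. Hence $\bar r(\theta)=\bar G(\theta)^{-1}\bar h(\theta)$ is well defined and bounded. It is also Lipschitz continuous, with some constant $K$, because

$$\bar G(\theta)\big(\bar r(\theta)-\bar r(\vartheta)\big)=\bar h(\theta)-\bar h(\vartheta)-\big(\bar G(\theta)-\bar G(\vartheta)\big)\bar r(\vartheta).$$

Define the error and the displacement of the equilibrium by

$$e_k=r_k-\bar r(\theta_k),\qquad \Delta_k=\bar r(\theta_{k+1})-\bar r(\theta_k),$$

so that $|\Delta_k|\leqslant K\gamma_k\delta_k$.

To treat additive and multiplicative noise together, let $x_k=(1,r_k')'\in\mathbb R^{m+1}$ and form the $m\times(m+1)$ matrix $F_\theta=[h_\theta,\,-G_\theta]$. Define $\bar F$ and $\hat F_\theta$ in the same way. The noise matrix

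$$N_{k+1}=F_{\theta_k}(Y_{k+1})-\bar F(\theta_k)+[0,\ \xi_{k+1}]$$

satisfies $\|N_{k+1}\|=\mathrm O(1)$, by Assumptions 3 and 5. Since $\bar F(\theta_k)x_k=-\bar G(\theta_k)e_k$, Eq. (1) gives

$$e_{k+1}-e_k=-\gamma_k\bar G(\theta_k)e_k+\gamma_kN_{k+1}x_k-\Delta_k.\tag{3}$$

We now normalize by the size of the error. Let

$$s_k=\sqrt{1+|e_k|^2},\qquad u_k=\frac{e_k}{s_k},\qquad v_k=\frac{x_k}{s_k},\qquad \eta_k=\frac{|e_{k+1}-e_k|}{s_k}.$$

We have $|u_k|\leqslant1$ and, since $\bar r$ is bounded, $|v_k|=\mathrm O(1)$. Dividing (3) by $s_k\geqslant1$ yields

$$\eta_k\leqslant\gamma_k\big(|\bar G(\theta_k)|+|N_{k+1}|\,|v_k|+K\delta_k\big),\qquad\text{so that}\qquad\|\eta_k\|=\mathrm O(\gamma_k).\tag{4}$$

No bound on $r_k$ is needed for these estimates.

The first-order contribution of the noise to the increment of $\log s_k$ will be

$$\gamma_ku_k'N_{k+1}v_k=\langle W_k,N_{k+1}\rangle,\qquad\text{where}\quad W_k=\gamma_ku_kv_k'.$$

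The weight $W_k$ is $\mathscr F_k$-measurable, and $|W_k|=\mathrm O(\gamma_k)$. In Section 4, we show that these contributions form a convergent series. In Section 5, we deduce that $\log s_k$ tends to zero.

## 4. Proof of convergence of the noise series

We use two standard criteria for a series $\sum_kD_k$ of real random variables to converge w.p.1. The first is that $\sum_k\mathbf E[|D_k|]<\infty$. The second is that the $D_k$ are martingale differences with $\sum_k\mathbf E[D_k^2]<\infty$ [13, Theorem 12.1].

**Lemma 8.** $\sum_k\|W_{k+1}-W_k\|<\infty$.

**Proof.** Since $s_k$ is the norm of $(1,e_k')'$, we have $|s_{k+1}-s_k|\leqslant|e_{k+1}-e_k|=s_k\eta_k$. Also, $|x_{k+1}-x_k|\leqslant s_k\eta_k+|\Delta_k|$. The identities

$$
\begin{aligned}
s_k(u_{k+1}-u_k)&=(e_{k+1}-e_k)-(s_{k+1}-s_k)u_{k+1},\\
s_k(v_{k+1}-v_k)&=(x_{k+1}-x_k)-(s_{k+1}-s_k)v_{k+1}
\end{aligned}
$$

therefore give

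$$|u_{k+1}-u_k|\leqslant2\eta_k,\qquad |v_{k+1}-v_k|\leqslant(1+|v_{k+1}|)\eta_k+K\gamma_k\delta_k.$$

By (2) and (4), both increments are $\mathrm O(\gamma_k)$ in the norm $\|\cdot\|$. Since $u_k$ and $v_k$ are bounded, the same is true of $u_{k+1}v_{k+1}'-u_kv_k'$. Hence

$$\|W_{k+1}-W_k\|=\mathrm O(\gamma_k-\gamma_{k+1}+\gamma_k^2),$$

which is summable by Assumption 1. □

**Lemma 9.** *The series $\sum_k\langle W_k,N_{k+1}\rangle$ converges w.p.1.*

**Proof.** Let $Q_k=(P_{\theta_k}\hat F_{\theta_k})(Y_k)$, and define

$$M_{k+1}=\hat F_{\theta_k}(Y_{k+1})-Q_k+[0,\ \xi_{k+1}],\qquad R_{k+1}=Q_{k+1}-(P_{\theta_k}\hat F_{\theta_k})(Y_{k+1}).$$

Assumption 2 gives $Q_k=\mathbf E[\hat F_{\theta_k}(Y_{k+1})\mid\mathscr F_k]$. Thus, by Assumptions 3(3) and 5, $M_{k+1}$ is a martingale difference, and both $\|Q_k\|$ and $\|M_{k+1}\|$ are $\mathrm O(1)$. By Assumption 3(5), $|R_{k+1}|\leqslant2C(Y_{k+1})\gamma_k\delta_k$. The Cauchy–Schwarz inequality and (2) then give $\mathbf E[|R_{k+1}|]=\mathrm O(\gamma_k)$.

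The Poisson equation states that $N_{k+1}=M_{k+1}+R_{k+1}+Q_k-Q_{k+1}$. Consequently,

$$
\begin{aligned}
\langle W_k,N_{k+1}\rangle={}&\langle W_k,M_{k+1}\rangle+\langle W_k,R_{k+1}\rangle+\langle W_{k+1}-W_k,Q_{k+1}\rangle\\
&+\big(\langle W_k,Q_k\rangle-\langle W_{k+1},Q_{k+1}\rangle\big).
\end{aligned}
$$

The first term is a martingale difference with second moment $\mathrm O(\gamma_k^2)$. The second has expected absolute value $\mathrm O(\gamma_k^2)$. The third has expected absolute value at most $\|W_{k+1}-W_k\|\,\|Q_{k+1}\|$, which is summable by Lemma 8. The fourth telescopes, and $\langle W_k,Q_k\rangle\to0$ w.p.1 because $\mathbf E[\langle W_k,Q_k\rangle^2]=\mathrm O(\gamma_k^2)$ is summable. Thus each of the four series converges w.p.1. □

## 5. Proof of Theorem 7

Let $L_k=\log s_k\geqslant0$, and note that $|u_k|^2=1-\exp(-2L_k)$. Applying the inequality $\log t\leqslant t-1$ to $t=s_{k+1}^2/s_k^2$, and then using (3) and Assumption 6, we obtain

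$$
\begin{aligned}
L_{k+1}-L_k&\leqslant\frac{|e_{k+1}|^2-|e_k|^2}{2s_k^2}=\frac{u_k'(e_{k+1}-e_k)}{s_k}+\frac{\eta_k^2}{2}\\
&\leqslant-a\gamma_k|u_k|^2+K\gamma_k\delta_k+c_k,
\end{aligned}\tag{5}
$$

where $c_k=\langle W_k,N_{k+1}\rangle+\eta_k^2/2$. By (4), $\sum_k\mathbf E[\eta_k^2]<\infty$. Together with Lemma 9, this shows that $\sum_kc_k$ converges w.p.1.

Fix a sample path on which this series converges and $\delta_k\to0$. Let $T_k=\sum_{l\geqslant k}c_l$ and $V_k=L_k+T_k$. Then $T_k\to0$, and (5) becomes

$$V_{k+1}\leqslant V_k-\gamma_k\big(a|u_k|^2-K\delta_k\big).$$

Given $\varepsilon>0$, let $b=a(1-\exp(-2\varepsilon))/2>0$. Choose $j$ so that $K\delta_k\leqslant b$ and $T_k+b\gamma_k\leqslant\varepsilon$ for all $k\geqslant j$, and consider any such $k$. If $L_k\geqslant\varepsilon$, then $a|u_k|^2\geqslant2b$, and so $V_{k+1}\leqslant V_k-b\gamma_k$. If $L_k<\varepsilon$, then $V_{k+1}\leqslant L_k+T_k+b\gamma_k\leqslant2\varepsilon$. It follows by induction that

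$$V_k\leqslant\max\Big\{V_j-b\sum_{l=j}^{k-1}\gamma_l,\ 2\varepsilon\Big\},\qquad k\geqslant j.$$

Since $\sum_l\gamma_l=\infty$ and $T_k\to0$, we conclude that $\limsup_kL_k\leqslant2\varepsilon$. As $\varepsilon$ was arbitrary, $L_k\to0$. Hence $e_k=r_k-\bar G(\theta_k)^{-1}\bar h(\theta_k)$ tends to zero. □
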